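\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

\begin{document}
\title{A Short Proof of Existence Theorems on Quasi-variational Inequalities over Banach Spaces by Exact Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence theorems of Sultana and Valecha for a class of quasi-variational inequalities over Banach spaces. The moving constraint is replaced by a fixed multiple of the distance to the constraint set. After that, only Brouwer's theorem and elementary compactness are needed. Neither pseudomonotonicity nor the assumption that the single-valued map is affine is used. The first of their theorems is printed without a convexity assumption on the values of the operator, and we show that it is false in that form. Our result contains its corrected form and the other two existence theorems in full, including the case of unbounded constraint maps. As an application, we recover in Banach spaces the theorem of Tan on which the original proofs depend.
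\end{abstract}

\section{Introduction}

A variational inequality (VI), in the sense of Hartman and Stampacchia \cite{HS}, is posed on a fixed convex set. In a quasi-variational inequality (QVI) this set moves with the unknown. Let $X$ be a real Banach space with dual $X^*$, and let $D\subseteq X$ be non-empty. Given $F:X\to 2^{X^*}$, $K:D\to 2^X$ and $f:X\to X^*$, the problem QVI$(F,f,K)$ asks for $\tilde d\in D$, $\tilde x\in K(\tilde d)$ and $\tilde x^*\in F(\tilde x)$ such that
\begin{equation}\label{qvi}
\langle f(\tilde x),d-\tilde d\rangle+\langle \tilde x^*,z-\tilde x\rangle\ge 0
\quad\text{for all }(d,z)\in D\times K(\tilde d).
\end{equation}
In economic models $d$ is a price and $K(d)$ is a budget set. Aussel et al.\ \cite{ADMS} treated this problem in finite dimensions, in connection with Radner equilibria.

Sultana and Valecha \cite{SV} stated three existence theorems for it in Banach spaces. The first and the third concern a pseudomonotone $F$ and an affine $f$. Their proofs identify the Stampacchia and Minty solutions of the VI on $K(d)$, show that these solutions exist and depend upper semi-continuously on $d$, and then invoke the QVI existence theorem of Tan \cite{Tan}. The second is obtained by applying Tan's theorem on a product space. Each proof therefore rests on a general existence theorem for QVIs.

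Such general theorems have been proved in several ways. One can apply the Kakutani--Fan--Glicksberg theorem to a solution map, after showing that this map is closed \cite{CS,CZ}. Shih and Tan \cite{ST} combine Hahn--Banach separation with Ky Fan's inequality and a minimax theorem. Tian \cite{Tian} and Castellani and Giuli \cite{CG} use continuous selections. Bianchi et al.\ \cite{BKP} pass to the limit in a sequence of penalized equilibrium problems.

In this article we solve a single penalized problem, with an explicit penalty constant, and check in one line that its solution is feasible. No solution map, set-valued fixed point theorem, selection theorem, separation theorem or sequence of approximate problems is needed. The only lemma is the convex case of Ky Fan's inequality, which we derive from Brouwer's theorem in a few lines.

The penalty comes from Clarke's exact penalization principle \cite[Proposition 2.4.3]{Clarke}. The closest use of it that we know is due to Ba and Pang \cite[Proposition 3(b)]{BP}, who convert finite dimensional generalized Nash games with Lipschitz costs into ordinary games. Our contribution is to use it as a complete existence proof for \eqref{qvi} with a set-valued operator.

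One correction is necessary. As printed, \cite[Theorem 3.1]{SV} does not require $F$ to have convex values, and Example \ref{ex} shows that it is then false. Under weaker hypotheses than the printed ones, we prove \eqref{qvi} with $\tilde x^*$ in the closed convex hull of $F(\tilde x)$. This gives that theorem for convex valued $F$, and it gives \cite[Theorems 3.2 and 3.3]{SV} exactly as stated.

\section{Preliminaries and notations}

The spaces $X$ and $X^*$ carry their norm topologies. We write $\cconv A$ for the closed convex hull of $A$, and $B(0,r)$ and $\bar B(0,r)$ for the open and closed balls. A set-valued map $T$ is upper semi-continuous (u.s.c.) if $\{x:T(x)\subseteq V\}$ is open for every open $V$. It is lower semi-continuous (l.s.c.) if $\{x:T(x)\cap V\ne\emptyset\}$ is open for every open $V$.

We take three textbook facts for granted. A continuous self-map of the convex hull of finitely many points has a fixed point (Brouwer). The closed convex hull of a compact subset of a Banach space is compact. A compact valued u.s.c.\ map on a compact set has compact graph.

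The following lemma is due to Fan \cite{Fan}. We include its standard proof.

\begin{lemma}\label{fan}
Let $Z$ be a non-empty convex compact subset of a normed space. Suppose that $\psi:Z\times Z\to\mathbb R$ is upper semi-continuous in its first argument, convex in its second, and zero on the diagonal. Then some $\tilde u\in Z$ satisfies $\psi(\tilde u,v)\ge0$ for all $v\in Z$.
\end{lemma}

\begin{proof}
Otherwise $Z$ is covered by finitely many relatively open sets $U_i=\{u:\psi(u,v_i)<0\}$, $i=1,\dots,n$. Put
\[
\lambda_i(u)=\frac{\dist(u,Z\setminus U_i)}{\sum_j\dist(u,Z\setminus U_j)},
\]
so that $\lambda_i$ is continuous and is positive exactly on $U_i$. By Brouwer's theorem, $u\mapsto\sum_i\lambda_i(u)v_i$ has a fixed point $u\in\conv\{v_1,\dots,v_n\}$. Then $0=\psi(u,u)\le\sum_i\lambda_i(u)\psi(u,v_i)<0$, a contradiction.
\end{proof}

\section{Existence Theorems on Quasi-variational Inequality Problems}

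\subsection{Case of Bounded Constraint Maps}

The idea is as follows. If $F$ is bounded by $L$, a point lying at distance $\delta$ from $K(d)$ gains at most $L\delta$ over the nearest feasible point. A penalty of $(L+1)\delta$ therefore forces $\delta=0$.

\begin{theorem}\label{main}
Let $D\subseteq X$ be non-empty, convex and compact, and let $f:X\to X^*$ be continuous. Suppose that
\begin{enumerate}
\item[(i)] $K:D\to2^X$ is l.s.c., with closed graph and non-empty convex values;
\item[(ii)] the restriction of $F$ to $K(D)$ is u.s.c., with non-empty compact values.
\end{enumerate}
If $K(D)$ is compact, then \eqref{qvi} holds for some $\tilde d\in D$, $\tilde x\in K(\tilde d)$ and $\tilde x^*\in\cconv F(\tilde x)$. In particular, QVI$(F,f,K)$ has a solution if $F$ has convex values on $K(D)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Notation and continuity.} The sets $A=K(D)$, $C=\cconv A$ and $K(d)$ are compact, and so is the graph $G$ of $F$ over $A$. Put
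\[
L=\max\{\|a^*\|:(a,a^*)\in G\},\qquad \rho(d,x)=\dist(x,K(d)).
\]
The function $\rho$ is convex and $1$-Lipschitz in $x$. It is also continuous in $d$, and hence jointly continuous. Indeed, let $d_n\to d$. Since $K$ is l.s.c., $\limsup\rho(d_n,x)\le\rho(d,x)$. Points of $K(d_n)$ nearest to $x$ lie in the compact set $A$ and can accumulate only in $K(d)$, so $\liminf\rho(d_n,x)\ge\rho(d,x)$.

Nothing is assumed about $F$ outside $A$, so we extend it to $C$ by the usual nearest point rule:
\[
\hat F(x)=\{a^*:(a,a^*)\in G,\ \|x-a\|=\dist(x,A)\}.
\]
This map has non-empty values, is bounded by $L$, and equals $F$ on $A$. Its graph is compact, being a projection of a closed subset of $C\times G$. Define
\[
\sigma(x,z)=\max_{x^*\in\hat F(x)}\langle x^*,z-x\rangle\qquad(x,z\in C).
\]
Then $\sigma$ is convex in $z$. It is upper semi-continuous in $x$, because each set $\{x:\sigma(x,z)\ge c\}$ is a projection of a closed subset of that compact graph.

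\emph{Step 2: The penalized problem.} By Step 1, Lemma \ref{fan} applies on $Z=D\times C$ to
\[
\psi\big((d,x),(e,z)\big)=\langle f(x),e-d\rangle+\sigma(x,z)+(L+1)\big[\rho(d,z)-\rho(d,x)\big].
\]
Let $(\tilde d,\tilde x)$ be the point it provides, and let $\delta=\rho(\tilde d,\tilde x)$. Take $e=\tilde d$, and take for $z$ a point of $K(\tilde d)$ nearest to $\tilde x$. This gives
\[
0\le\sigma(\tilde x,z)-(L+1)\delta\le L\delta-(L+1)\delta=-\delta.
\]
Hence $\tilde x\in K(\tilde d)$ and $\hat F(\tilde x)=F(\tilde x)$. The penalty term now vanishes for every $z\in K(\tilde d)$, so testing with $(e,\tilde x)$ and with $(\tilde d,z)$ yields
\begin{align}
\langle f(\tilde x),e-\tilde d\rangle&\ge0\quad\text{for all }e\in D,\label{price}\\
\max_{x^*\in F(\tilde x)}\langle x^*,z-\tilde x\rangle&\ge0\quad\text{for all }z\in K(\tilde d).\label{weak}
\end{align}

\emph{Step 3: One functional for all $z$.} Apply Lemma \ref{fan} on the convex compact set $K(\tilde d)\times\cconv F(\tilde x)$ to
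\[
\chi\big((y,y^*),(z,z^*)\big)=\langle y^*,z-\tilde x\rangle-\langle z^*,y-\tilde x\rangle.
\]
This function is continuous, affine in $(z,z^*)$, and zero on the diagonal. We obtain $\tilde y\in K(\tilde d)$ and $\tilde x^*\in\cconv F(\tilde x)$ such that, for all $z\in K(\tilde d)$,
\[
\langle\tilde x^*,z-\tilde x\rangle\ge\max_{z^*\in F(\tilde x)}\langle z^*,\tilde y-\tilde x\rangle\ge0,
\]
where the last inequality is \eqref{weak} at $\tilde y$. Adding \eqref{price} gives \eqref{qvi}.
\end{proof}

The order of the argument, first \eqref{weak} and then a minimax step, is the customary one; see \cite{ST}. The function $\chi$ is the Nikaid\^o--Isoda function \cite{NI} of a zero-sum game.

Theorem \ref{main} contains \cite[Theorem 3.2]{SV}. In \cite[Theorem 3.1]{SV} it is assumed in addition that $f$ is affine and that $F$ is pseudomonotone on $\conv K(D)$. The latter means that if $\langle x^*,y-x\rangle\ge0$ for some $x^*\in F(x)$, then $\langle y^*,y-x\rangle\ge0$ for all $y^*\in F(y)$. The conclusion $\tilde x^*\in F(\tilde x)$ is claimed there without convexity of the values. The next example shows that these extra assumptions do not allow the convex hull to be dropped.

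\begin{example}\label{ex}
Let $X=\mathbb R$, $D=\{0\}$, $K(0)=[-1,1]$, $f=0$ and
\[
F(x)=\begin{cases}\{-1\},&x<0,\\ \{-1,1\},&x=0,\\ \{1\},&x>0.\end{cases}
\]
The map $F$ is u.s.c., compact valued and monotone, hence pseudomonotone. Thus all hypotheses of \cite[Theorem 3.1]{SV} hold. However, for any $x\in[-1,1]$ and $x^*\in F(x)$, the point $z=-x^*\in K(0)$ gives $x^*(z-x)=-1-|x|<0$. So QVI$(F,f,K)$ has no solution.

The step that fails in \cite{SV} is the identification of the Stampacchia solutions for $F$ with those for $\conv F$. Here the two solution sets are $\emptyset$ and $\{0\}$.
\end{example}

\begin{remark}
There are two natural ways to repair \cite[Theorem 3.1]{SV}, and both have been proved above. One may require convex values, as \cite[Theorem 3.3]{SV} does. Or one may keep the printed hypotheses and let the element of $F(\tilde x)$ depend on $z$, which is the content of \eqref{price} and \eqref{weak}.
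\end{remark}

\subsection{Case of Unbounded Constraint Maps}

The following coercivity condition at $d\in D$ is the one used in \cite{SV}, where it is adapted from Aussel and Hadjisavvas \cite{AH}.
\begin{itemize}
\item[$(\bar C_d)$] There is $r_d>0$ such that, whenever $x\in K(d)$ and $\|x\|>r_d$, some $y\in K(d)$ with $\|y\|<\|x\|$ satisfies $\langle x^*,x-y\rangle\ge0$ for all $x^*\in F(x)$.
\end{itemize}
We reduce to Theorem \ref{main} by the truncation argument of \cite{AH,CHS,SV}, which we give in full.

\begin{theorem}\label{unb}
Let $D$ and $f$ be as in Theorem \ref{main}. Suppose that (i) and (ii) hold, and that $(\bar C_d)$ holds for every $d\in D$. Suppose also that, for some $r>\sup_{d\in D}r_d$, the set $K(D)\cap\bar B(0,r)$ is compact and meets every $K(d)$. Then the conclusions of Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
Put $K_r(d)=K(d)\cap\bar B(0,r)$. For each $x\in K_r(d)$ there is $y\in K(d)$ with
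\begin{equation}\label{inner}
\|y\|<r\quad\text{and}\quad\langle x^*,y\rangle\le\langle x^*,x\rangle\ \text{ for all }x^*\in\cconv F(x).
\end{equation}
Indeed, take $y=x$ if $\|x\|<r$, and use $(\bar C_d)$ if $\|x\|=r$. In particular $K(d)\cap B(0,r)$ is non-empty, and by convexity it is dense in $K_r(d)$. An open set $V$ therefore meets $K_r(d)$ exactly when $V\cap B(0,r)$ meets $K(d)$. So $K_r$ is l.s.c. It also has closed graph, non-empty convex values and compact range.

Theorem \ref{main} applied to $K_r$ gives $\tilde d$, $\tilde x$ and $\tilde x^*\in\cconv F(\tilde x)$ such that \eqref{price} holds and $\tilde x$ minimizes $\tilde x^*$ on $K_r(\tilde d)$. The point $y$ associated with $\tilde x$ by \eqref{inner} is another minimizer. Since $\|y\|<r$, it is a local minimizer of the linear functional $\tilde x^*$ on the convex set $K(\tilde d)$, and hence a global one. Thus $\tilde x$ also minimizes $\tilde x^*$ on $K(\tilde d)$, and \eqref{qvi} follows.
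\end{proof}

Since \cite[Theorem 3.3]{SV} assumes convex values, it is a special case of Theorem \ref{unb}.

\section{Application to General Quasi-variational Inequalities}

The same penalty proves the Banach space case of the theorem that is quoted in \cite{SV} as the main tool.

\begin{theorem}[Tan \cite{Tan}]
Let $D\subseteq X$ be non-empty, convex and compact. Let $K:D\to2^D$ satisfy (i), and let $T:D\to2^{X^*}$ be u.s.c.\ with non-empty convex compact values. Then there are $\tilde x\in K(\tilde x)$ and $\tilde x^*\in T(\tilde x)$ with $\langle\tilde x^*,z-\tilde x\rangle\ge0$ for all $z\in K(\tilde x)$.
\end{theorem}

\begin{proof}
Let $L$ bound $T$ on $D$. As in Step 1, Lemma \ref{fan} applies on $D$ to
\[
\psi(x,z)=\max_{x^*\in T(x)}\langle x^*,z-x\rangle+(L+1)\big[\dist(z,K(x))-\dist(x,K(x))\big].
\]
Let $\tilde x$ be the resulting point. Testing with a point of $K(\tilde x)$ nearest to $\tilde x$ gives $0\le-\dist(\tilde x,K(\tilde x))$. Hence $\tilde x\in K(\tilde x)$, and the maximum above is non-negative at $x=\tilde x$ for every $z\in K(\tilde x)$. Step 3, applied on $K(\tilde x)\times T(\tilde x)$, supplies $\tilde x^*$.
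\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] A tool of the strength of Brouwer's theorem cannot be avoided, since Theorem \ref{main} implies it at once. Given a continuous self-map $g$ of a closed ball $B\subset\mathbb R^n$, take $D=\{0\}$, $f=0$, $K(0)=B$ and $F(x)=\{x-g(x)\}$. The choice $z=g(\tilde x)$ in \eqref{qvi} gives $\tilde x=g(\tilde x)$.
\item[(b)] The proofs also work if the hypotheses on $f$ and $F$, and the closure in $\cconv F(\tilde x)$, refer to the weak$^*$ topology. Weak$^*$ compact sets are bounded, their weak$^*$ closed convex hulls are weak$^*$ compact, and the pairing is jointly continuous on the product of a bounded subset of $X^*$ with $X$. In Lemma \ref{fan} one then takes for $(\lambda_i)$ any partition of unity subordinate to $(U_i)$.
\item[(c)] The application to the time-dependent pure exchange economy in \cite[Theorem 4.1]{SV} uses the existence theorems only for single-valued or convex valued $F$. Example \ref{ex} therefore does not affect it, and Theorem \ref{main} supplies the existence step in both of its cases.
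\end{itemize}
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADMS} Aussel, D., Donato, M.B., Milasi, M., Sultana, A.: Existence results for quasi-variational inequalities with applications to Radner equilibrium problems. Set-Valued Var. Anal. 29, 931--948 (2021)

\bibitem{AH} Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. 121, 445--450 (2004)

\bibitem{BP} Ba, Q., Pang, J.-S.: Exact penalization of generalized Nash equilibrium problems. Oper. Res., doi:10.1287/opre.2019.1942. Numbering as in arXiv:1811.10674

\bibitem{BKP} Bianchi, M., Kassay, G., Pini, R.: Brezis pseudomonotone bifunctions and quasi equilibrium problems via penalization. J. Global Optim. (2022)

\bibitem{CG} Castellani, M., Giuli, M.: Existence of quasiequilibria in metric vector spaces. J. Math. Anal. Appl. 484, 123751 (2020)

\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

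\bibitem{CHS} Cotrina, J., Hantoute, A., Svensson, A.: Existence of quasi-equilibria on unbounded constraint sets. Optimization 71, 337--354 (2022)

\bibitem{CS} Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)

\bibitem{CZ} Cotrina, J., Z\'u\~niga, J.: A note on quasi-equilibrium problems. Oper. Res. Lett. 46, 138--140 (2018)

\bibitem{Fan} Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.), Inequalities III, pp. 103--113. Academic Press, New York (1972)

\bibitem{HS} Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. 115, 271--310 (1966)

\bibitem{NI} Nikaid\^o, H., Isoda, K.: Note on noncooperative convex games. Pacific J. Math. 5, 807--815 (1955)

\bibitem{ST} Shih, M.-H., Tan, K.-K.: Generalized quasi-variational inequalities in locally convex topological vector spaces. J. Math. Anal. Appl. 108, 333--343 (1985)

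\bibitem{SV} Sultana, A., Valecha, S.: Existence theorems on quasi-variational inequalities over Banach spaces and its applications to time-dependent pure exchange economy. arXiv:2301.06729 (2023)

\bibitem{Tan} Tan, N.X.: Quasi-variational inequalities in topological linear locally convex Hausdorff spaces. Math. Nachr. 122, 231--245 (1985)

\bibitem{Tian} Tian, G.: Generalized quasi-variational-like inequality problem. Math. Oper. Res. 18, 752--764 (1993)

\end{thebibliography}
\end{document}
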